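# Conditional Diffusion with DDIM Noise: Langevin Ratchets and the Sharp Information-Theoretic Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the mutual-information guarantee of Aghapour, Bayraktar and Cohen (2026) for zero-shot conditional diffusion extends. Their sampler combines Langevin dynamics on a noisy constraint slice with reverse denoising driven by the unconditional tangent score. The guarantee covers one Langevin phase followed by the reverse SDE, which is DDIM with stochasticity $\eta=1$. We allow every $\eta\ge0$ and any number of Langevin phases, of any lengths.

For this class, the worst-case ratio of the average Kullback–Leibler error to the mutual information between observed and unobserved components is exactly $(1+\eta^2)^2/(4\eta^2)$. The upper bound holds for every prior with a finite second moment. The lower bound concerns the output law and uses exact scores and finitely supported priors. With deterministic denoising there is no guarantee at all. The two components can be arbitrarily close to independent, and exact Langevin phases can still raise the total variation error from nearly zero to nearly one.

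## 1 Introduction

A pretrained diffusion model can serve as the prior in a linear inverse problem without retraining. A noiseless observation $AZ$ of a signal $Z$ fixes the *normal* component $B$, the projection of $Z$ onto the row space of $A$. The *tangent* component $U$, the projection onto $\ker A$, must be drawn from its conditional law. Projection-based samplers treat the normal component exactly and move the tangent component with the unconditional score.

Aghapour, Bayraktar and Cohen (2026), cited below as ABC, analyze the resulting bias. Their sampler freezes a noisy copy of the observation, runs Langevin dynamics on the corresponding affine slice, and then denoises. They bound the Kullback–Leibler (KL) error by an initialization term plus a conditional mutual information. The sum of these two terms is the mutual information $I_*$ between $U$ and $B$ given the initial noisy observation.

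The proof in ABC is for the reverse SDE. Their image experiments use DDIM with $\eta=0.85$, and their planar example uses the probability-flow ODE, which is $\eta=0$. It is also natural to repeat their Langevin phase at lower noise levels, as in predictor–corrector sampling. Neither change affects the marginals of an unconditional sampler with exact scores. This paper asks whether the information bound survives them.

The answer is given by the constant

$$
\kappa(\eta)=\frac{(1+\eta^2)^2}{4\eta^2},\qquad \kappa(0)=\infty .
$$

For $\eta>0$ the error is at most $\kappa(\eta)I_*$, however much Langevin dynamics is added. For every $\eta\ge0$ and every positive budget for $I_*$, no smaller bound is valid. In particular, the inequality of ABC extends to repeated Langevin phases with its original constant if and only if $\eta=1$.

The lower bound comes from a ratchet. The noisy observation moves between Langevin phases, so the slice law moves too. The prior can be designed so that Langevin dynamics mixes in every direction but one, and that direction also moves with the observation. Correlating the two motions produces a steady drift in the output.

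### 1.1 Related Work

Replacement of the observed component and predictor–corrector sampling both appear in Y. Song et al. (2021). The parameter $\eta$ comes from J. Song et al. (2021). DDRM and DDNM apply projections to general linear problems (Kawar et al., 2022; Wang et al., 2023).

Trippe et al. (2023) show that replacement has an error that a better network cannot remove. Liang et al. (2025) bound the bias of zero-shot DDPM samplers by the accumulated score mismatch. ABC, the closest work, bound this mismatch by a mutual information. They also give a lower bound, but it concerns path measures and does not constrain the output. Porteous et al. (2026) give Feynman–Kac formulas for the bias of guidance methods, and L. Chen et al. (2026) compare a plug-in conditional ODE with the corresponding SDE.

For unconditional sampling with an inexact score, the role of $\eta$ is studied by Cao, Chen, Luo and Zhou (2023) and Schaeffer et al. (2025). S. Chen et al. (2023) obtain total variation guarantees for the ODE by adding Langevin correctors. In our conditional setting the score is exact, and such correctors can have the opposite effect.

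The factor $\kappa(\eta)$ is the usual Girsanov cost of a score mismatch at stochasticity $\eta$. With no intermediate Langevin phases, our upper bound is therefore a routine variant of the proof in ABC. With such phases, that proof gains a term proportional to their duration. The new points are that this term can be removed and that the remaining factor is attained by the output of the sampler.

The construction borrows the idea of rectifying fluctuations from Brownian motors (Reimann, 2002). Dragging a vector by slowly turning projections is the mechanism of Aharonov and Vardi (1980). Our mixing estimate is a decomposition argument in the style of Madras and Randall (2002).

### 1.2 Contributions

First, Theorem 1 bounds the error by $\kappa(\eta)I_*$, uniformly over the number, location and length of the Langevin phases. The constant depends only on the noise in the normal direction. The proof uses a Rényi-type functional that Langevin phases cannot increase.

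Second, Theorem 2 constructs finitely supported priors for which a linear statistic of the output is shifted by the largest amount that Theorem 1 permits. Corollary 3 gives the exact worst-case error.

Third, for $\eta=0$ the same examples rule out every nontrivial bound on the KL or total variation error in terms of mutual information alone.

### 1.3 Organization

Section 2 sets up the dynamics and the information quantity. Section 3 defines the sampler, and Section 4 states the results. Appendices A and B prove the two theorems.

## 2 Methodology

Choose orthonormal coordinates in which $Z=(U,B)\in\mathbb R^{d-m}\times\mathbb R^m$ and the constraint reads $B=b$. Let

$$X_t=(U_t,B_t)=Z+W_t,$$

where $W$ is an independent Brownian motion. Write $p_t(x,y)$ for the density of $X_t$, $p_t(y)$ for that of $B_t$, and $p_t(x\mid y)$ for the slice law. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. The law of $X_t$ given $B=b$ is denoted $p_t^{*,b}$. The initialization of ABC approximates it by

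$$
\hat p_t^{\,b}(x,y)=p_t(x\mid y)\,\varphi_t(y-b). \tag{2.1}
$$

The average of $\mathrm{KL}(p_t^{*,B}\Vert\hat p_t^{\,B})$ equals $I(U_t;B\mid B_t)$. For a starting level $t^*$, the chain rule therefore gives

$$
I_*:=I(U;B\mid B_{t^*})
=\mathbb E\,\mathrm{KL}\big(p_{t^*}^{*,B}\Vert\hat p_{t^*}^{\,B}\big)+I(U;B\mid X_{t^*}). \tag{2.2}
$$

The right side is the initialization error of ABC plus their pathwise bound. Since $U\to B\to B_t$ is a Markov chain, we also have

$$
I(U;B\mid B_t)=I(U;B)-I(U;B_t). \tag{2.3}
$$

Put $c=(1+\eta^2)/2$, so that $\kappa=c^2/\eta^2$, and let $\tau=t^*-t$ be reverse time. In continuous time, projection-based DDIM is

$$
\begin{aligned}
dx&=c\,\nabla_x\log p_t(x,y)\,d\tau+\eta\,d\bar W^\parallel_\tau,\\
dy&=c\,\frac{b-y}{t}\,d\tau+\eta\,d\bar W^\perp_\tau .
\end{aligned} \tag{2.4}
$$

At $\eta=1$ this is the surrogate SDE of ABC. We index the state $(x_t,y_t)$ by its noise level. The second equation does not involve $x$ or the prior. Started from $\mathcal N(b,t^*I)$, it has the solution

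$$
y_t=b+\sqrt t\,\xi_t,\qquad
\mathbb E[\xi_t\xi_{t'}^\top]=(t'/t)^{\eta^2/2}I\quad(t'\le t), \tag{2.5}
$$

where $\xi$ is a centered Gaussian process. We call $(y_t)$ the *normal path*. Its one-time marginals are correct for every $\eta$. It has the joint law of $(B_t)$ given $B=b$ only when $\eta=1$.

## 3 Algorithm

A *schedule* consists of levels $t^*>t_1>\dots>t_J>t_0>0$ and finite durations $T_1,\dots,T_J\ge0$. Given $b$, the sampler runs as follows.

*Step 1: Initialization.* Draw $(x,y)$ from $\hat p_{t^*}^{\,b}$. As in the analysis of ABC, this represents a fully mixed first Langevin phase.

*Step 2: Guided denoising.* Follow (2.4) from $t^*$ down to $t_0$.

*Step 3: Intermediate Langevin phases.* At each level $t_j$, pause Step 2 and freeze $y$. Draw a velocity $v\sim\mathcal N(0,I)$ and run

$$
dx=v\,ds,\qquad
dv=\nabla_x\log p_{t_j}(x,y)\,ds-\gamma v\,ds+\sqrt{2\gamma}\,dW_s \tag{3.1}
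$$

for time $T_j$. Then discard $v$ and resume Step 2.

The friction $\gamma>0$ is arbitrary and fixed. All results also hold for the overdamped dynamics $dx=\nabla_x\log p_{t_j}(x,y)\,ds+\sqrt2\,dW_s$. Both dynamics preserve the slice law. The case analyzed by ABC is $\eta=1$, $J=0$.

Let $q^b$ be the law of $(x_{t_0},y_{t_0})$, and define

$$\mathcal E=\mathbb E\,\mathrm{KL}\big(p_{t_0}^{*,B}\Vert q^B\big).$$

Let $\mathcal E^\parallel\le\mathcal E$ be the same average for the tangent marginals, which is the terminal error in ABC. Let $\mathcal E_{\rm TV}$ be the average total variation distance between the tangent marginals.

## 4 Average KL Bounds and Their Sharpness

The upper bound needs only the moment condition used in ABC.

**Assumption 4.1.** The prior satisfies $\mathbb E|Z|^2<\infty$.

**Theorem 1.** *Under Assumption 4.1, for every $\eta>0$ and every schedule,*

$$
\mathcal E\le\kappa(\eta)\,I_* . \tag{4.1}
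$$

*The same bound holds if the first equation of (2.4) uses its own stochasticity $\eta'\ge0$, with $c$ replaced there by $(1+\eta'^2)/2$.*

**Remark.** ABC obtain their two terminal bounds by estimating the two terms of (2.2). Both bounds therefore hold for all our samplers after multiplication by $\kappa(\eta)$. With $\eta$ normalized as in (2.4), $\kappa(0.85)<1.027$. By the last sentence of the theorem, the tangent denoising can even be deterministic at no cost, provided the normal path uses $\eta=1$.

The next theorem shows that (4.1) cannot be improved. We write $\Rightarrow$ for convergence in law.

**Theorem 2.** *Let $\eta\ge0$, $t^*>0$ and $\mathcal I>0$. Let $M\ge0$ satisfy $M^2/2<\kappa(\eta)\mathcal I$. There are levels $t^*>t_1>\dots>t_J>t_0>0$ and a sequence of finitely supported priors, each with durations $T_1,\dots,T_J$ and a linear functional $\ell$ on its tangent space, such that:*

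1. *Every prior in the sequence has $I(U;B)\le\mathcal I$.*
2. *When $b$ is drawn from the law of $B$,*
$$\ell(U_{t_0})\Rightarrow\mathcal N(0,1),\qquad \ell(x_{t_0})\Rightarrow\mathcal N(M,1).$$
3. *If Step 3 is omitted, the same priors have $\mathcal E_{\rm TV}\le\sqrt{\mathcal I/2}$.*

**Corollary 3.** *Fix $\eta\ge0$, $t^*>0$ and $\mathcal I>0$. Take suprema over dimensions, schedules, and priors satisfying Assumption 4.1 and $I_*\le\mathcal I$. Then*

$$
\sup\mathcal E^\parallel=\sup\mathcal E=\kappa(\eta)\,\mathcal I . \tag{4.2}
$$

*With $\Phi$ the standard normal distribution function,*

$$
2\Phi\Big(\sqrt{\kappa(\eta)\mathcal I/2}\Big)-1\le\sup\mathcal E_{\rm TV}\le\sqrt{\kappa(\eta)\mathcal I/2}.
$$

*In particular, for $\eta=0$ we have $\sup\mathcal E^\parallel=\infty$ and $\sup\mathcal E_{\rm TV}=1$.*

*Proof.* The upper bounds follow from Theorem 1 and Pinsker's inequality. The priors of Theorem 2 have $I_*\le\mathcal I$ by (2.3). By convexity and data processing, $\mathcal E^\parallel$ is at least the KL divergence between the laws of $\ell(U_{t_0})$ and $\ell(x_{t_0})$. The same holds for total variation. Both divergences are lower semicontinuous under weak convergence. Their values for the limiting Gaussians are $M^2/2$ and $2\Phi(M/2)-1$. Let $M^2/2$ increase to $\kappa(\eta)\mathcal I$. ∎

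**Remark.** For $\eta=0$, take $\mathcal I$ small and $M$ large. The sampler without Step 3 is then almost exact, while the sampler with Step 3 is almost singular to the target. The failure remains visible after averaging over observations.

Corollary 3 also holds within the Gaussian-mixture model of ABC. Add independent $\mathcal N(0,\varepsilon^2I)$ noise to each example. This does not increase $I(U;B)$, and by Lemma 6 it preserves the limits in part 2 if $\varepsilon\to0$ fast enough. A finite codebook satisfies their entropy, sensitivity and separation assumptions.

**Remark.** The examples are worst cases. They use high dimension, many Langevin phases and very long durations. For $J=0$ and $\eta\ne1$ we do not determine the best constant, or whether it is finite at $\eta=0$.

## Appendix A. Proof of Theorem 1

The Langevin phases preserve $\hat p_t^{\,b}$ but in general not the target $p_t^{*,b}$. We therefore track the density of the sampler relative to $\hat p_t^{\,b}$, through a convex functional that couples all values of $b$. Lemma 4 shows that Langevin phases cannot increase this functional. Lemma 5 bounds its growth during denoising. We work first with finitely supported priors and remove this restriction with Lemma 6.

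Assume that $Z$ has finite support, and let $b$ range over the atoms of $B$. Suppress $t$ from the notation and put

$$
s=\nabla\log p,\qquad
\pi_b(y)=\mathbb P(B=b\mid B_t=y),\qquad
\beta_b=\nabla_y\log\pi_b,\qquad
a=\nabla_y\log p(x\mid y).
$$

By Tweedie's formula,

$$
\beta_b=\frac{b-\mathbb E[B\mid B_t=y]}{t},\qquad
a=\frac{\mathbb E[B\mid X_t=(x,y)]-\mathbb E[B\mid B_t=y]}{t}. \tag{A.1}
$$

For $t\in[t_0,t^*]$ these fields and their derivatives are bounded, and $s$ is Lipschitz.

Let $r_b$ be the density of the current law of the sampler, run with observation $b$, relative to $\hat p_t^{\,b}$. Fix $\lambda>0$ with $\lambda(\kappa-1)\le1$, and define

$$
\Psi(r)=\frac1\lambda\log\sum_b\pi_b\,r_b^{-\lambda},\qquad
V=\int\Psi(r)\,p\,dx\,dy. \tag{A.2}
$$

The function $\Psi$ is nonincreasing in each $r_b$. It is convex, being a log-sum-exp of convex functions. Jensen's inequality gives $\Psi(r)\ge1-\sum_b\pi_br_b$. This minorant is $p$-integrable because $p\,\pi_b=\mathbb P(B=b)\,\hat p^{\,b}$. Thus $V$ is well defined, and $V=0$ at initialization.

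**Lemma 4.** *Apply to $x$ a Markov kernel $K_y$ that preserves $p_t(\cdot\mid y)$ and does not depend on $b$. Then $V$ does not increase.*

*Proof.* Fix $y$ and let $(x,x')$ have law $p_t(dx\mid y)K_y(x,dx')$. The new ratio is $r_b'(x',y)=\mathbb E[r_b(x,y)\mid x']$, with the same conditional expectation for every $b$. The weights $\pi_b$ depend only on $y$. Apply Jensen's inequality to $\Psi$ and integrate over $y$. ∎

**Lemma 5.** *If $\eta,\eta'>0$, denoising from level $t'$ to level $t''<t'$ increases $V$ by at most*

$$\frac{1+\lambda^{-1}}2\int_{t''}^{t'}\mathbb E|a(X_t)|^2\,dt .$$

*Proof.* We take $\eta'=\eta$ and treat $\eta'\ne\eta$ at the end. Put $D=\eta^2/2$ and $\theta=D-\frac12$. Then

$$c=D+\tfrac12,\qquad \kappa=\frac{c^2}{2D},\qquad \kappa-1=\frac{\theta^2}{2D}.$$

Define

$$
\mathcal Af=\partial_\tau f-D\Delta f-\theta\,s\cdot\nabla f,\qquad
\operatorname{Div}G=p^{-1}\operatorname{div}_y(pG).
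$$

Since $\partial_\tau p=-\frac12\Delta p$,

$$
p\,\mathcal Af=\partial_\tau(pf)+c\operatorname{div}(s\,pf)-D\Delta(pf). \tag{A.3}
$$

Assume for now that at level $t'$ every $r_b$ lies between two positive constants. We do not require $r_b\hat p^{\,b}$ to have mass one. At later times $r_b$ is smooth and positive.

*Evolution equations.* The drift in (2.4) is $c\,[s+(0,\beta_b-a)]$. The density of the sampler is proportional to $pf_b$, where $f_b=\pi_br_b$. By (A.3), its Fokker–Planck equation is

$$\mathcal Af_b=-c\operatorname{Div}\big((\beta_b-a)f_b\big).$$

Both $\varphi_t(y-b)$ and $p_t(y)$ solve the heat equation, so

$$\partial_\tau\log\pi_b=-\tfrac12\operatorname{div}_y\beta_b-\beta_b\cdot\nabla_y\log p_t(y)-\tfrac12|\beta_b|^2.$$

It follows that

$$
\mathcal A\log\pi_b=-c\operatorname{Div}\beta_b+a\cdot\beta_b-\tfrac12|\beta_b|^2 . \tag{A.4}
$$

Put $u_b=-\log r_b$ and $v_b=\nabla_yu_b$, so that $\nabla_y\log f_b=\beta_b-v_b$. Subtracting $\mathcal A\log f_b=\mathcal Af_b/f_b+D|\nabla\log f_b|^2$ from (A.4) gives

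$$
\mathcal Au_b=-c\operatorname{Div}a+\theta\,\beta_b\cdot(v_b-a)+c\,a\cdot v_b-D|\nabla u_b|^2 . \tag{A.5}
$$

*A pointwise inequality.* Let $F=\Psi(r)$ and $g_b=\log\pi_b+\lambda u_b$, so that $\lambda F=\log\sum_be^{g_b}$. Bars, variances and covariances refer to the probability weights $\rho_b=e^{g_b-\lambda F}$. Variances and covariances of vectors are summed over coordinates. Differentiation gives

$$
\lambda\mathcal AF=\overline{\mathcal Ag}-D\operatorname{Var}(\nabla g),\qquad
\overline{\operatorname{Div}\beta}=\operatorname{Div}\bar\beta-\operatorname{Cov}(\beta,\beta+\lambda v).
$$

Insert (A.4) and (A.5), and discard the two nonpositive terms containing $\nabla_xu$. We obtain

$$
\begin{aligned}
\lambda\mathcal AF+c\operatorname{Div}(\bar\beta+\lambda a)
\le{}& c\operatorname{Cov}(\beta,\beta+\lambda v)-D\operatorname{Var}(\beta+\lambda v)\\
&+\sum_b\rho_b\Big[a\cdot\beta_b-\tfrac12|\beta_b|^2
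+\lambda\big(\theta\beta_b\cdot(v_b-a)+c\,a\cdot v_b-D|v_b|^2\big)\Big].
\end{aligned}
$$

Split $\beta$ and $v$ into means and fluctuations. The coefficient of $\operatorname{Var}\beta$ is $c-D-\frac12=0$. That of $\operatorname{Cov}(\beta,v)$ is $\lambda(c-2D+\theta)=0$. That of $\operatorname{Var}v$ is $-D\lambda(1+\lambda)<0$. Maximizing over $\bar v$, we bound the right side by

$$
\begin{aligned}
&a\cdot\bar\beta-\tfrac12|\bar\beta|^2
+\lambda\Big(\frac{|\theta\bar\beta+ca|^2}{4D}-\theta\,a\cdot\bar\beta\Big)\\
&\qquad=\big(1-\lambda(\kappa-1)\big)\big(a\cdot\bar\beta-\tfrac12|\bar\beta|^2\big)+\frac{\lambda\kappa}2|a|^2
\;\le\;\frac{1+\lambda}2|a|^2 .
\end{aligned}
$$

Hence

$$
\mathcal AF+c\operatorname{Div}(\lambda^{-1}\bar\beta+a)\le\frac{1+\lambda^{-1}}2|a|^2 . \tag{A.6}
$$

*Integration.* By (A.5), the ratio solves the linear equation

$$\mathcal Ar_b=(\theta\beta_b+ca)\cdot\nabla_yr_b+(\theta\,a\cdot\beta_b+c\operatorname{Div}a)\,r_b .$$

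Its drift is Lipschitz and its potential grows at most linearly. The Feynman–Kac formula and Grönwall's inequality give $|\log r_b|\le C(1+|x|+|y|)$, and $F$ satisfies the same bound.

Multiply (A.6) by $p$ and a smooth cutoff, use (A.3), and integrate by parts. The cutoff terms vanish in the limit because $p$ has Gaussian tails and $\bar\beta$ and $a$ are bounded. The Fokker–Planck flow is continuous in $L^1$, so dominated convergence handles the initial time. This proves the lemma for such initial ratios.

*General initial ratios.* We may assume $V<\infty$ at level $t'$. Let $S$ be the positive linear map that evolves ratios from $t'$ to $t''$. Apply the bound to $r^{(n)}=(r\wedge n)+1/n$. By monotonicity,

$$\Psi(Sr+n^{-1}S1)\le\Psi(Sr^{(n)}),\qquad \Psi(r^{(n)})\le\Psi(r\wedge n).$$

Now $\Psi(Sr+n^{-1}S1)$ increases to $\Psi(Sr)$ and has an integrable minorant. Also $\Psi(r\wedge n)$ decreases to $\Psi(r)$ and is at most $\lambda^{-1}\log2+\Psi(r)^+$. Monotone convergence gives the claim.

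Finally, if $\eta'\ne\eta$, use the constants for $\eta'$ in all $x$-derivatives. Identity (A.3) remains valid, and only the coefficients of the two discarded terms change. ∎

**Lemma 6.** *Fix $\eta$ and a schedule. Suppose that $Z^{(n)}\to Z$ almost surely, that all these priors satisfy Assumption 4.1, and that $\eta_n'\to\eta'$. Then the joint law of the observation and the output converges weakly.*

*Proof.* The smoothed densities and the scores converge locally uniformly on $[t_0,t^*]\times\mathbb R^d$. Each score is locally Lipschitz and has linear growth, uniformly in $t\in[t_0,t^*]$ (ABC, first lemma of Appendix A). Thus no solution explodes.

Use the same $\xi$, Brownian motions and initial velocities for all $n$. The normal paths converge uniformly by (2.5). By Scheffé's lemma the initial slice laws converge in total variation, so the initial tangent states can be coupled to agree with probability tending to one. The noise is additive. Grönwall's inequality on a bounded neighborhood of the limiting trajectory therefore gives convergence of the outputs in probability. ∎

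**Proof of Theorem 1.** First let $Z$ have finite support and let $\eta'>0$. At level $t_0$, put $\pi_b^*=\mathbb P(B=b\mid X_{t_0})$. Then $p^{*,b}/\hat p^{\,b}=\pi_b^*/\pi_b$. The Gibbs variational inequality gives

$$\sum_b\pi_b^*u_b\le\Psi(r)+\lambda^{-1}\sum_b\pi_b^*\log\frac{\pi_b^*}{\pi_b}.$$

Together with Lemmas 4 and 5, this yields

$$
\mathcal E=\mathbb E\sum_b\pi_b^*\Big(\log\frac{\pi_b^*}{\pi_b}+u_b\Big)
\le(1+\lambda^{-1})\Big[I(U_{t_0};B\mid B_{t_0})+\frac12\int_{t_0}^{t^*}\mathbb E|a(X_t)|^2dt\Big]. \tag{A.7}
$$

Write $\operatorname{mmse}(B\mid\cdot)=\mathbb E|B-\mathbb E[B\mid\cdot]|^2$. The I–MMSE identity (Guo et al., 2005) states that $-\frac d{dt}I(B;B_t)=\operatorname{mmse}(B\mid B_t)/(2t^2)$, and it also holds conditionally on $U$. Since $I(U;B_t)=I(B;B_t)-I(B;B_t\mid U)$, equation (A.1) gives

$$
\begin{aligned}
\frac12\mathbb E|a(X_t)|^2
&=\frac{\operatorname{mmse}(B\mid B_t)-\operatorname{mmse}(B\mid X_t)}{2t^2}\\
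&\le\frac{\operatorname{mmse}(B\mid B_t)-\operatorname{mmse}(B\mid U,B_t)}{2t^2}
=-\frac d{dt}I(U;B_t).
\end{aligned}
$$

Also $I(U_{t_0};B\mid B_{t_0})\le I(U;B\mid B_{t_0})$. By (2.3), the bracket in (A.7) is at most $I_*$. Take $\lambda=1/(\kappa-1)$, or let $\lambda\to\infty$ when $\eta=1$. This proves (4.1).

For a general prior and $\eta'\ge0$, round $U$ and $B$ separately to finite sets so that $Z^{(n)}\to Z$, and take positive $\eta_n'\to\eta'$. Rounding does not increase $I(U;B)$. The term $I(U;B_{t^*})$ is finite and weakly lower semicontinuous. Hence (2.3) gives $\limsup_n I_*^{(n)}\le I_*$.

Finally, $\mathcal E$ is the KL divergence between the joint laws of $(B,X_{t_0})$ and $(B,x_{t_0},y_{t_0})$. Lemma 6 and lower semicontinuity give $\mathcal E\le\liminf_n\mathcal E^{(n)}\le\kappa I_*$. ∎

## Appendix B. Proof of Theorem 2

We first study an idealized chain in which the tangent state is a label. The label stays fixed during denoising and is partly resampled at each level $t_j$. Lemma 7 builds a Gaussian chain with the required drift, and Lemma 8 makes it finite. Lemma 9 constructs a prior on which the actual sampler reproduces this finite chain.

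A *label model* is a pair of random vectors $(L,B)$. Write $\Pi_t(y)$ for the law of $L$ given $B_t=y$. Given levels $t_1>\dots>t_J$ and statistics $h_j(l,y)$, define the *label chain* as follows. Draw $B$ and the normal path (2.5) with $b=B$, and draw $\hat L_0\sim\Pi_{t^*}(y_{t^*})$. For $j=1,\dots,J$, draw $\hat L_j$ from $\Pi_{t_j}(y_{t_j})$ conditioned on

$$h_j(\hat L_j,y_{t_j})=h_j(\hat L_{j-1},y_{t_j}).$$

Let $e_0$ be the first coordinate vector of the label space.

**Lemma 7.** *Under the hypotheses of Theorem 2, there are $\mathcal I'<\mathcal I$, levels $t^*>t_1>\dots>t_J>0$, and a sequence of nondegenerate Gaussian label models such that*

$$I(L;B)\le\mathcal I',\qquad \langle L,e_0\rangle\sim\mathcal N(0,1),\qquad \langle\hat L_J,e_0\rangle\Rightarrow\mathcal N(M,1).$$

*The statistics are $h_j(l,y)=\langle l,\nu_{t_j}(y)\rangle$, where $\nu_{t_j}$ is affine in $y$ and never zero.*

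*Proof.* The mean of the retained statistic will follow a controlled differential equation. We choose the control first.

*Step 1: The control.* Choose $0<\mathcal I'<\mathcal I$ and $\vartheta\in(0,1)$ so that

$$\bar u:=2\mathcal I'\,\frac{1-\vartheta}{1+\vartheta}$$

satisfies $M^2<\kappa\bar u$. For a bounded control $\psi\ge0$ on $[0,\bar u]$, consider

$$
F'(u)=c\,\psi(u)-\tfrac12\eta^2\psi(u)^2F(u),\qquad F(0)=0. \tag{B.1}
$$

There is a smooth control with $F(\bar u)>M$. If $\eta=0$, a large constant works. If $\eta>0$, put

$$G(u)=\sqrt{\kappa(u+u_0)},\qquad \psi=\frac{c}{\eta^2G}.$$

Because $\kappa=c^2/\eta^2$, the function $G$ solves the differential equation in (B.1). Hence $G-F$ is positive and nonincreasing. So $F(\bar u)\ge G(\bar u)-G(0)>M$ for small $u_0>0$.

Choose an integer $K$ so large that $\epsilon:=\sqrt{2\mathcal I'/K}$ satisfies $\epsilon\sup\psi<1$. Multiply $\psi$ by a smooth cutoff that vanishes near every multiple of $\bar u/K$. If the cutoff differs from one only on a sufficiently small set, we still have $F(\bar u)>M$.

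For $k=1,\dots,K$, put

$$\sigma_k^2=t^*\vartheta^{2k},\qquad v_k(t)=\frac{\sigma_k^2}{\sigma_k^2+t}.$$

The windows $[\vartheta\sigma_k^2,\sigma_k^2/\vartheta]$ tile $[t^*\vartheta^{2K+1},t^*\vartheta]$. On the $k$th window define

$$
u(t)=\frac{(k-1)\bar u}{K}+\epsilon^2\Big(v_k(t)-\frac{\vartheta}{1+\vartheta}\Big),\qquad
\delta_k(t)=\epsilon\,\psi(u(t)),
$$

and set $\delta_k=0$ elsewhere. As $t$ decreases through the windows, $u(t)$ increases continuously from $0$ to $\bar u$. The functions $\delta_k$ are smooth, smaller than one, and have disjoint supports.

*Step 2: The model.* Let $N^1,\dots,N^K\in\mathbb R^n$ and $N'\in\mathbb R^{1+nK}$ be independent standard Gaussian vectors. Set

$$
B=(\sigma_1N^1,\dots,\sigma_KN^K),\qquad
L=N'+\frac{\epsilon}{\sqrt n}(0,N^1,\dots,N^K).
$$

Then $I(L;B)=\frac{nK}2\log(1+\epsilon^2/n)\le\mathcal I'$.

Write $y=(y^1,\dots,y^K)$. Let $g_t^k(y)\in\mathbb R^{1+nK}$ equal $\sigma_ky^k/(\sqrt n(\sigma_k^2+t))$ in block $k$ and zero elsewhere. Then $\Pi_t(y)=\mathcal N(\mu_t,\Sigma_t)$, where

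$$\mu_t=\epsilon\sum_kg_t^k,\qquad I\preceq\Sigma_t\preceq(1+\epsilon^2/n)I.$$

Define

$$
\nu_t=\alpha(t)\,e_0-\sum_k\delta_k(t)\,g_t^k,\qquad
\alpha=\Big(1-\sum_k\delta_k^2v_k\Big)^{1/2}>0 .
$$

From now on, evaluate $g_t^k$, $\mu_t$ and $\nu_t$ at $y_t$.

*Step 3: Limiting inner products.* Write $[\cdot,\cdot]$ for the almost sure limit of an inner product as $n\to\infty$. By (2.5) and the law of large numbers, for $t'\le t$,

$$
[g_t^k,g_{t'}^k]=\frac{\sigma_k^2\big(\sigma_k^2+t(t'/t)^c\big)}{(\sigma_k^2+t)(\sigma_k^2+t')}.
$$

In particular, $[g_t^k,g_t^k]=v_k(t)$ and $[\nu_t,\nu_t]=1$. Put $h=t-t'$ and $\Delta v_k=v_k(t')-v_k(t)$. Uniformly on the union of the windows,

$$
[g_t^k,g_{t'}^k]=v_k(t')-c\,\Delta v_k+O(h^2)
=\sqrt{v_k(t)v_k(t')}-\tfrac12\eta^2\Delta v_k+O(h^2).
$$

The vector $(\alpha,\delta_1\sqrt{v_1},\dots,\delta_K\sqrt{v_K})$ traces a smooth curve on the unit sphere. Its values at $t$ and $t'$ thus have inner product $1+O(h^2)$. With $\Delta u=u(t')-u(t)$, it follows that

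$$
\begin{aligned}
{}[\nu_t,\nu_{t'}]&=1-\tfrac12\eta^2\psi(u(t))^2\Delta u+O(h^2),\\
[\mu_t-\mu_{t'},\nu_{t'}]&=c\,\psi(u(t))\,\Delta u+O(h^2).
\end{aligned} \tag{B.2}
$$

Take a uniform grid from $t_1=t^*\vartheta$ to $t_J=t^*\vartheta^{2K+1}$. Let $A_j$ and $d_j$ be the two left sides of (B.2) at $(t,t')=(t_j,t_{j+1})$. Define

$$F_1=0,\qquad F_{j+1}=A_jF_j+d_j .$$

By (B.2), this is an Euler scheme for (B.1) with local error $O(h^2)$. Fix a grid fine enough that $F_J>M$. Multiplying $\psi$ by a constant in $[0,1]$ changes $F_J$ continuously, and the zero control gives $F_J=0$. We may therefore arrange that $F_J=M$.

*Step 4: The chain.* Condition on the normal path and put

$$\zeta_j=\langle\hat L_j-\mu_{t_j},\nu_{t_j}\rangle=\langle\hat L_{j-1}-\mu_{t_j},\nu_{t_j}\rangle .$$

Since $\nu_{t_1}=\nu_{t_J}=e_0$, we have $\zeta_1\sim\mathcal N(0,1)$ and $\zeta_J=\langle\hat L_J,e_0\rangle$.

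Abbreviate $\Sigma=\Sigma_{t_j}$ and $\nu=\nu_{t_j}$. Given $\zeta_j$, the vector $\hat L_j-\mu_{t_j}$ is Gaussian with mean and covariance

$$
\frac{\Sigma\nu}{\nu^\top\Sigma\nu}\,\zeta_j
\qquad\text{and}\qquad
\Sigma-\frac{\Sigma\nu\nu^\top\Sigma}{\nu^\top\Sigma\nu}.
$$

Thus $\zeta_{j+1}$ is an affine function of $\zeta_j$ plus independent centered Gaussian noise. As $n\to\infty$, the slope tends to $A_j$, the intercept to $d_j$, and the noise variance to $1-A_j^2$. By induction, the conditional law of $\zeta_j$ converges to $\mathcal N(F_j,1)$ almost surely. Take $j=J$ and average over the path. ∎

Call a label chain *finite* if $(L,B)$ has finite support and the following holds for each $j$. The partition $\mathcal P_j(y)$ of the support of $L$ into level sets of $h_j(\cdot,y)$ is constant on each open cell of some finite hyperplane arrangement.

**Lemma 8.** *For each chain in Lemma 7, there is a sequence of finite label chains, with the same levels, such that*

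$$I(L';B')\le I(L;B),\qquad L'\Rightarrow L,\qquad \hat L_J'\Rightarrow\hat L_J .$$

*Proof.* Fix the normal path and let $\pi_j$ be the density of $\Pi_{t_j}(y_{t_j})$. Step $j$ acts on densities by

$$f\mapsto\pi_j\,\mathbb E_{\pi_j}[f/\pi_j\mid h_j],$$

which is a contraction on $L^1$. Strong convergence of these $J$ operators implies convergence of the final density. Dominated convergence then removes the conditioning on the path. We make four successive approximations.

First, round each $h_j$ using nested finite partitions of $\mathbb R$ into intervals of positive length that generate the Borel sets. The operators converge strongly by the martingale convergence theorem. Fix such a rounding. Its level sets are finitely many slabs or half-spaces, each of positive Gaussian measure.

Second, let $Q$ run through finite-valued grid roundings with $Q(l)\to l$, and evaluate the rounded statistics at $Q(l)$. Hyperplanes are null sets, so the indicators of the level sets converge almost everywhere. The operators again converge strongly. For fixed $Q$, the process $Q(\hat L_j)$ is a label chain for $(L',B)$, where $L'=Q(L)$.

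Third, each map $y\mapsto\mathcal P_j(y)$ is now measurable and finite-valued. Outside a set of arbitrarily small probability under the law of $B_{t_j}$, it agrees with a map that is constant on the cells of a finite grid. Make this replacement.

Fourth, round $B$ to a finitely supported $B'\to B$, keeping the same $\xi$. The posterior probabilities of the labels are positive and converge locally uniformly in $y$. Almost surely no $y_{t_j}$ lies on a cell boundary, so the transition probabilities converge.

Since $L'$ and $B'$ are functions of $L$ and $B$ respectively, the information bound follows from data processing. ∎

We use the following case of Theorem 1 of Cao, Lu and Wang (2023). Let $\pi$ be a smooth positive density with Poincaré constant $C_P$. Suppose that $-\log\pi$ grows quadratically and that its Hessian has operator norm at most $H$. Then the underdamped Langevin semigroup $P_s$ with friction $\gamma$ satisfies

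$$
\|P_sf\|_2\le C_0\exp\Big(-\frac{c_0\,\gamma\,s}{C_P\,(C_P^{-1/2}+\sqrt H+\gamma)^2}\Big)\|f\|_2 \tag{B.3}
$$

for mean-zero $f\in L^2(\pi\otimes\mathcal N(0,I))$, with universal constants $C_0,c_0>0$. For overdamped dynamics the corresponding factor is $e^{-s/C_P}$.

**Lemma 9.** *Fix a finite label chain and $0<t_0<t_J$. There are orthonormal vectors $\mathbf 1_l$ indexed by the labels, and for each integer $R\ge1$ a finitely supported prior $(U,\tilde B)$ and durations $T_j$, such that as $R\to\infty$:*

1. *The total variation distance between the laws of $(U,\tilde B)$ and $(R^2\mathbf 1_L,B)$ tends to zero, and $I(U;\tilde B)\to I(L;B)$.*
2. *The total variation distance between the laws of $(\tilde B,x_{t_0})$ and $(B,R^2\mathbf 1_{\hat L_J}+\sqrt{t_0}\,N)$ tends to zero, where $N$ is an independent standard Gaussian vector.*
3. *If the Langevin phases of Step 3 of the sampler are omitted, part 2 holds with $\hat L_0$ in place of $\hat L_J$.*

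*Proof.* We place the labels far apart and join them by bridges of very small mass. The normal coordinate of a bridge determines when Langevin dynamics can cross it.

*The graph.* Start with one vertex for each label. Consider an index $j$, an open cell of the arrangement for $\mathcal P_j$, and two distinct labels in the same class on that cell. Write the cell as an intersection of at least two open half-spaces, refining the arrangement or repeating a half-space if necessary. Join the two labels by a path through new vertices, with one edge for each half-space. Do this for every such choice.

Each edge $e$ then carries an index $j(e)$ and a half-space $\{\langle n_e,y\rangle>z_e\}$ with $|n_e|=1$. Call $e$ *open* at $(j,y)$ if $j(e)=j$ and $y$ lies in its half-space. Otherwise call it *closed*. If $y$ is on none of the boundary hyperplanes, two labels are connected by open edges exactly when they lie in the same class of $\mathcal P_j(y)$.

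*The prior.* Let the tangent space have an orthonormal basis $(\mathbf 1_v)$ indexed by all vertices. For an edge $e=\{v,v'\}$ with $j(e)=j$, put $\omega_j=(4t_j)^{1/4}$ and

$$
\begin{gathered}
u_{e,i}=(R^2-i)\mathbf 1_v+i\,\mathbf 1_{v'}\quad(i=0,\dots,R^2),\\
b_e=R\,\omega_jn_e,\qquad
w_e=\exp\Big(-\frac{R^2}{\sqrt{t_j}}-\frac{R\,\omega_jz_e}{t_j}\Big).
\end{gathered}
$$

Define the prior and the durations by

$$
\operatorname{Law}(U,\tilde B)\ \propto\ \operatorname{Law}(R^2\mathbf 1_L,B)+\sum_{e,i}w_e\,\delta_{(u_{e,i},\,b_e)},
\qquad T_j=\exp\big(2R^2/\sqrt{t_j}\big).
$$

There are $O(R^2)$ added atoms, and their total mass is exponentially small in $R^2$. Hence the joint and marginal entropies converge to those of $(L,B)$. This proves part 1.

*The slice law.* Condition on an atom of $B$ and on a normal path for which no $y_{t_j}$ lies on a boundary hyperplane. The law of the path given the observation does not depend on $R$. By part 1 and dominated convergence, it suffices to prove parts 2 and 3 under this conditioning. Constants below may depend on the path but not on $R$, and $\alpha>0$ may decrease from line to line.

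The slice law at $(t,y)$ is proportional to

$$
\pi(x)=\sum_l\Pi_t(y)\{l\}\,\varphi_t(x-R^2\mathbf 1_l)+\sum_{e,i}\tilde w_e\,\varphi_t(x-u_{e,i}). \tag{B.4}
$$

Here $\tilde w_e$ is $w_e\varphi_t(y-b_e)$ divided by the density at $y$ of the original $B_t$. Along the path the label weights are bounded below. With $k=j(e)$,

$$
\log\tilde w_e=-R^2\Big(\frac1{\sqrt{t_k}}+\frac{\sqrt{t_k}}{t}\Big)
+R\,\omega_k\Big(\frac{\langle n_e,y\rangle}{t}-\frac{z_e}{t_k}\Big)+O(1).
$$

Thus $\tilde w_e\le e^{-\alpha R^2}$ throughout the run. The first parenthesis is at least $2/\sqrt t$, with equality only at $t=t_k$. Consequently, at level $t_j$ and for large $R$,

$$
T_j\tilde w_e\ge e^{\alpha R}\ \text{ if $e$ is open},\qquad
T_j\tilde w_e\le e^{-\alpha R}\ \text{ if $e$ is closed}. \tag{B.5}
$$

We also use the Gaussian overlap bound

$$
\int\min\{\varphi_t(x-u),\varphi_t(x-u')\}\,dx\le e^{-|u-u'|^2/(8t)}. \tag{B.6}
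$$

*Denoising preserves the label.* Let $u=R^2\mathbf 1_l$. The density $\varphi_t(x-u)$ solves the Fokker–Planck equation with drift $c(u-x)/t$ and noise coefficient $\eta$. The actual tangent drift differs from this one by

$$G=\frac ct\big(\mathbb E[U\mid X_t=(x,y_t)]-u\big).$$

Let $\chi(x)$ be the fraction of (B.4) contributed by all terms except that of label $l$. The tangent support has diameter at most $\sqrt2R^2$, and $\operatorname{div}_xG=c\,t^{-2}\operatorname{tr}\operatorname{Cov}(U\mid X_t)$. Therefore

$$|G|+|\operatorname{div}_xG|\le CR^4\chi .$$

Moreover, $\varphi_t(x-u)\chi(x)$ is at most a constant times the minimum of the $l$th term of (B.4) and the sum of the other terms. By (B.6), its integral is at most $e^{-\alpha R^2}$. Cauchy–Schwarz now gives

$$\big\|\operatorname{div}_x\big(\varphi_t(\cdot-u)\,G\big)\big\|_{L^1}\to0\quad\text{uniformly in }t\in[t_0,t^*].$$

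The Fokker–Planck flow contracts $L^1$, also when $\eta=0$. By Duhamel's formula, denoising from $t$ to $t'$ carries $\mathcal N(u,tI)$ to within $o(1)$ of $\mathcal N(u,t'I)$ in total variation.

*A Langevin phase stays in its open component.* Fix $t=t_j$ and a label $l$. Let $\pi_1$ be the part of (B.4) coming from the labels and open edges in the open component of $l$. Let $\pi_2=\pi-\pi_1$, and let $\bar\pi_1$ be $\pi_1$ normalized. Then

$$|\nabla\log\pi-\nabla\log\pi_1|\le CR^2\,\frac{\pi_2}{\pi}.$$

Atoms in different open components have disjoint coordinate supports and norms at least $R^2/\sqrt2$. They are therefore at least $R^2$ apart. By (B.5) and (B.6),

$$
\begin{aligned}
T_j\int|\nabla\log\pi-\nabla\log\pi_1|^2\,d\bar\pi_1
&\le CR^4\,T_j\int\min(\pi_1,\pi_2)\,dx\\
&\le R^{O(1)}\big(e^{-\alpha R}+T_je^{-R^4/(8t)}\big)\to0 .
\end{aligned}
$$

Start the Langevin dynamics for $\pi_1$ and for $\pi$ from the same position law $\bar\pi_1$. The first is stationary, and the drift difference is bounded. By Girsanov's theorem, the KL divergence of the first path law from the second is a constant times the left side above. So the path laws are $o(1)$ apart in total variation.

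Since $\mathcal N(R^2\mathbf 1_l,tI)\le C\bar\pi_1$, the same is true when both dynamics start from $\mathcal N(R^2\mathbf 1_l,tI)$.

*A Langevin phase mixes within its open component.* The law $\bar\pi_1$ is a mixture of $N_R=O(R^2)$ Gaussians with covariance $tI$. Their centers are connected by steps of length at most $\sqrt2$. For two neighboring components $i,i'$, their $\chi^2$ divergence and the Gaussian Poincaré inequality give

$$(\mathbb E_if-\mathbb E_{i'}f)^2\le e^{2/t}\operatorname{Var}_if\le t\,e^{2/t}\,\mathbb E_i|\nabla f|^2 .$$

Let $w_{\min}$ be the smallest mixture weight. Sum along a simple path between any two components, and apply Cauchy–Schwarz and the law of total variance. This gives

$$C_P(\bar\pi_1)\le t\big(1+N_R\,e^{2/t}/w_{\min}\big).$$

By (B.5), $T_jw_{\min}\ge e^{\alpha R}$. The Hessian of $\log\pi_1$ has norm $O(R^4)$. Hence the exponent in (B.3) tends to $-\infty$ at $s=T_j$, and so does its overdamped counterpart. The initial density relative to $\bar\pi_1$ is bounded. The dynamics for $\pi_1$ therefore ends within $o(1)$ of $\bar\pi_1$ in total variation.

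Finally, the bridges have mass $o(1)$. So $\bar\pi_1$ is within $o(1)$ of the mixture of the laws $\mathcal N(R^2\mathbf 1_{l'},tI)$ in which $l'$ is drawn from $\Pi_t(y_t)$ conditioned on the class of $l$ in $\mathcal P_j(y_t)$. This is step $j$ of the label chain.

*Conclusion.* By (B.4), the initial tangent law is within $o(1)$ of the law of $R^2\mathbf 1_{\hat L_0}+\sqrt{t^*}N$. Markov kernels contract total variation, so the errors of the finitely many stages add. This proves parts 2 and 3. ∎

**Proof of Theorem 2.** Take the levels from Lemma 7 and any $t_0\in(0,t_J)$. Apply Lemma 8 and then Lemma 9 to each Gaussian chain, and write $(L,B)$ for the resulting finite label model. Put

$$\ell(x)=R^{-2}\sum_l\langle l,e_0\rangle\,\langle x,\mathbf 1_l\rangle .$$

As $R\to\infty$, Lemma 9 gives

$$\ell(U_{t_0})\Rightarrow\langle L,e_0\rangle,\qquad \ell(x_{t_0})\Rightarrow\langle\hat L_J,e_0\rangle.$$

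Since $\mathcal I'<\mathcal I$, the prior has mutual information at most $\mathcal I$ for large $R$.

The KL divergence between the laws of $(B,B_{t^*},L)$ and $(B,y_{t^*},\hat L_0)$ is $I(L;B\mid B_{t^*})\le\mathcal I'$. Pinsker's inequality and parts 1 and 3 of Lemma 9 show that, without Step 3,

$$\mathcal E_{\rm TV}\le\sqrt{\mathcal I'/2}+o(1)\le\sqrt{\mathcal I/2}$$

for large $R$. Weak convergence on $\mathbb R$ is metrizable. A diagonal choice of $n$, the finite approximation and $R$ therefore gives a sequence with all three properties. ∎
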